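# Constant-Pass Space Bounds for $\ell_p$ Chamfer Distance via Repeated Sampling and Planted Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chamfer distance adds up, over the points of a set $A$, the distance to the nearest point of a set $B$. Feng and Woodruff recently studied it in turnstile streams that update the coordinates of $n$ points. For a constant approximation factor and a constant number of passes, they placed the space complexity between $\Omega(n)$ and $n\,\mathrm{poly}(\log n)$ bits.

We close this gap for the $\ell_p$ norms with $1\le p\le 2$, when the dimension, stream length and updates are bounded by a sufficiently large polynomial in $n$. For every constant $r$ and every constant approximation factor larger than one, the $r$-pass space complexity is $\Theta(n\log^{1+1/r}n)$ bits. More generally, a $(1+\varepsilon)$-approximation takes
$$\Theta\Big(n\log n\cdot\big(\log n/\log(1+\varepsilon^2)\big)^{1/r}\Big)$$
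bits for $(\ln n)^{-1/(2r)}\le\varepsilon\le n^{c}$, where $c>0$ is a constant. For one pass, this holds down to $\varepsilon=n^{-c}$. For $r\ge2$ and the remaining $\varepsilon\in[n^{-c},1]$, our bounds differ by a factor $O(\log(\varepsilon^{-1}\log n))$.

## 1 Introduction

The Chamfer distance is a standard way to compare point clouds in vision and sets of token embeddings in retrieval. If $A,B\subset\mathbb R^d$ have at most $n$ points each, it is
$$\mathrm{CH}_p(A,B):=\sum_{a\in A}\min_{b\in B}\|a-b\|_p .$$

Its running time has been studied closely. Importance sampling gives a near-linear time $(1+\varepsilon)$-approximation [BIJ+23], which was accelerated for $\ell_1$ in [FI25] and for $1<p\le2$ in [FW26].

Less is known about space. In the streaming model of [FW26], each update adds an integer to one coordinate of one point. That paper obtains $n\,\mathrm{poly}(\log n)$ space by sketching every point, and proves an $\Omega(n)$ lower bound for constantly many passes. With the stable sketches of [Ind06], the same approach estimates all $n^2$ distances in one pass and $O(n\varepsilon^{-2}\log^2n)$ bits. This size is necessary for sketches that must report every distance [MWY13]. However, the Chamfer distance is a single number, so that lower bound does not apply to it. To our knowledge, $\Omega(n)$ was the best lower bound stated for the problem, and extra passes were not known to help.

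### 1.1 The Role of the Number of Passes

A sketch with $k$ counters per point determines all distances up to a factor $n^{O(1/k)}$. This is enough to replace $A$ by a weighted sample of about $n^{O(1/k)}$ points. With fewer points to serve, $k$ counters produce better candidate neighbors, which the next pass can verify. The sample then shrinks to about $n^{O(1/k^2)}$ points, and so on. Thus $r$ passes suffice when $k^r\approx\log n$.

Our main result is that no algorithm can do better. The hard instance has $r$ levels of planted neighbors, and an algorithm cannot examine a level effectively until it has resolved the previous one.

### 1.2 Our Contributions

Throughout, $p\in[1,2]$ and $r\ge1$ are constants and $n$ is large. The dimension, stream length and update magnitudes are at most $n^{C_0}$, for a fixed $C_0\ge200$. Let $\mathsf S_r(n,\varepsilon)$ be the least number of bits with which an $r$-pass algorithm outputs a value in $[\mathrm{CH}_p,(1+\varepsilon)\mathrm{CH}_p]$ with probability $0.9$. Write
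$$\kappa=\ln(1+\varepsilon^2),\qquad K=\Big(\frac{\ln n}{\kappa}\Big)^{1/r},\qquad \lambda=\ln\big((1+1/\varepsilon)\ln n\big).$$

**Theorem 1.1.** *There is a constant $c=c(p,r)>0$ such that the following hold for $n^{-c}\le\varepsilon\le n^c$.*

1. $\mathsf S_r(n,\varepsilon)=O\big((K+\lambda/\kappa)\,n\log n\big)$.
2. *If $K\kappa\ge\lambda$, then $\mathsf S_r(n,\varepsilon)=\Theta(Kn\log n)$.*
3. *If $\varepsilon\le1$, then $\mathsf S_r(n,\varepsilon)=\Omega(\varepsilon^{-2}n\log n)$.*

The condition $K\kappa\ge\lambda$ always holds for $r=1$. It holds for every $r$ when $\varepsilon\ge(\ln n)^{-1/(2r)}$, since then $K\kappa\ge\frac12(\ln n)^{1/r^2}$ and $\lambda\le2\ln\ln n$. Table 1 lists the main cases.

**Table 1.** Space in bits. Here $\varepsilon$ is constant unless indicated.

| Reference | Passes | Space |
|---|---|---|
| [FW26], $1<p\le2$ | 1 | $O(n\,\mathrm{poly}(\log n))$ |
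| [FW26] | $O(1)$ | $\Omega(n)$ |
| [Ind06] and a union bound | 1 | $O(n\log^2n)$ |
| **Theorem 1.1** | $r=O(1)$ | $\Theta(n\log^{1+1/r}n)$ |
| **Theorem 1.1**, $n^{-c}\le\varepsilon\le1$ | 1 | $\Theta(n\varepsilon^{-2}\log^2n)$ |
| **Theorem 5.2**, $\varepsilon\ge n^c$ | $O(1)$ | $\Theta(n\log n)$ |

**Upper Bound.** We apply the importance sampling of [BIJ+23] repeatedly, alternating it with a search for candidate neighbors.

**Lower Bound.** The lower bound holds for arbitrary streaming algorithms, even with a free random string, and already in dimension $O((1+\varepsilon^{-2})\log n)$. Its core is an $\Omega(nK)$ bound on the number of linear measurements made in $r$ adaptive rounds, where a measurement may mix all the points. Trade-offs of the shape $\log^{1/r}n$ are known in adaptive sparse recovery [IPW11, PW13, KP19]. Those lower bounds limit how fast one learns the location of a spike. We must hide the *existence* of a planted point, which we do with a truncated likelihood ratio and an exchangeability argument between levels.

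To pass from measurements to bits, we follow the principle that turnstile algorithms behave like linear sketches. It was established for very long streams in [LNW14, AHLW16], studied through many-player protocols in [HLY19], and proved for polynomial-length streams in [JLY26]. The last work obtains $O(S/\log n)$ rows from $S$ bits for smooth problems. We need a version with one round per pass, and include a proof to keep the paper self-contained.

## 2 Preliminaries

### 2.1 Stable Sketches

**Lemma 2.1** (Adapted from [Ind06]). *For $\theta\in[1/n,n]$ and $\delta\in[n^{-5},1/2]$, there is a random linear sketch with $k=O(1+\ln(1/\delta)/\ln(1+\theta^2))$ counters of $O(\log n)$ bits, and a seed of $O(k\log^2n)$ bits, with the following property. For any fixed integer vector $v$ with polynomially bounded entries, it estimates $\|v\|_p$ within a factor $1+\theta$ with probability $1-\delta$.*

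This is the median of $k$ absolute $p$-stable projections, discretized and derandomized as in [Ind06]. To see the dependence on $\theta$, note that one normalized counter errs on a given side with probability at most $q=\min\{\frac12-\Omega(\min(\theta,1)),\,O(1/\theta)\}$. The median therefore errs with probability at most $2(4q(1-q))^{k/2}\le2(1+\theta^2)^{-\Omega(k)}$.

### 2.2 The Sampling Step of [BIJ+23]

Let $\mathsf{opt}_a=\min_{b\in B}\|a-b\|_p$. The *value* of a list of points $a$ with weights $\omega_a$ is $\Phi=\sum_a\omega_a\mathsf{opt}_a$. Estimates $\mathcal D_a$ have *spread* $\Gamma$ if $x\,\mathsf{opt}_a\le\mathcal D_a\le\Gamma x\,\mathsf{opt}_a$ for all $a$ and a known $x>0$.

**Lemma 2.2.** *Given estimates of spread $\Gamma$, draw $u$ independent points with probabilities $q_a\propto\omega_a\mathcal D_a$, and give them weights $\omega_a/(uq_a)$. The new value is $(1\pm\epsilon)\Phi$ except with probability $\Gamma/(u\epsilon^2)$.*

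*Proof.* The variable $\omega_a\mathsf{opt}_a/q_a$ has mean $\Phi$ and lies in $[0,\Gamma\Phi]$. Apply Chebyshev's inequality. If all estimates vanish, then $\Phi=0$ and we return the empty list. ∎

### 2.3 Gaussian Tools

Let $g$ be a standard Gaussian vector. We use three textbook facts [BLM13, Ver18].

- **(Concentration)** For $g\in\mathbb R^d$ and $0<\gamma<1$, we have $\|g\|_p=(1\pm\gamma)\mathbb E\|g\|_p$ except with probability $2e^{-\Omega(\gamma^2d)}$.
- **(Poincaré)** $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|_2^2$ for smooth $f$.
- **(Uniform convergence)** The sets $\{q_1>0\}\cap\{q_2>0\}$, for polynomials $q_1,q_2$ of degree at most two on $\mathbb R^d$, have VC dimension $O(d^2)$. So for $s$ independent samples, the largest difference between empirical and true measure over these sets has expectation at most $C_1d/\sqrt s$, for an absolute constant $C_1\ge1$.

An **$(r,m)$-query algorithm** makes at most $m$ exact real linear measurements of its input, in $r$ rounds. Each round may depend on the answers of earlier rounds. The next fact follows by induction on the rounds, because projections of a standard Gaussian onto orthogonal subspaces are independent.

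**Fact 2.3.** *Let a standard Gaussian vector $b$ be measured adaptively, using side information independent of $b$. Let $\Pi^j$ project onto the span of the queries of rounds $1,\dots,j$, and put $\mu^j=\Pi^jb$. Given the side information and these rounds,*
$$b\sim N(\mu^j,I-\Pi^j),\qquad \mu^{j+1}-\mu^j\sim N(0,\Pi^{j+1}-\Pi^j).$$
*In particular, $\mathbb E\|\mu^j\|_2^2=\mathbb E\operatorname{tr}\Pi^j$.*

Finally, for $n^{-c}\le\varepsilon\le n^c$ and large $n$,
$$\lambda\le2c\ln n\qquad\text{and}\qquad K\ge(3c)^{-1/r}.\tag{1}$$

## 3 The Upper Bound

### 3.1 The Algorithm

Put $k=K+\lambda/\kappa$ and $\epsilon=\min(\varepsilon,1)/(100r)$. The *fine sketch* is the sketch of Lemma 2.1 with $\theta=\epsilon$ and $\delta=n^{-3}$. It has $h=O(\epsilon^{-2}\log n)$ counters. Starting from $u_0=n$, define
$$\delta_j=\frac1{300r\,u_{j-1}^2h}\quad(j\le r),\qquad F_j=2\delta_j^{-1/k},\quad u_j=\Big\lceil\frac{400rF_j^2}{\epsilon^2}\Big\rceil\quad(j<r),$$
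and let $F_r=(1+\varepsilon)^{1/4}$. The $j$-th *coarse sketch* has error factor $F_j$ and failure probability $\delta_j$. All sketches are independent. The current list is initially $A$, with unit weights.

1. **Pass 1.** Store all $r$ coarse sketches of every point. Let $\mathcal D_a$ be the least distance from $a$ to $B$ according to the first one.
2. **Before pass $j\ge2$.** Resample the list down to $u_{j-1}$ points by Lemma 2.2. The *candidates* of a sampled point $a$ are the $\ell_j=\lfloor n/(u_{j-1}h)\rfloor$ points of $B$ closest to it according to the $j$-th coarse sketch.
3. **Pass $j\ge2$.** Store the fine sketches of the sampled points and their candidates. Let $\mathcal D_a$ be the least estimated distance from $a$ to one of its candidates.
4. **Output** $\sum_a\omega_a\mathcal D_a$, rescaled by a fixed factor.

### 3.2 Analysis

**Theorem 3.1.** *For $n^{-c}\le\varepsilon\le n^c$, the algorithm computes a $(1+\varepsilon)$-approximation with probability $0.9$, using $O(kn\log n)$ bits.*

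*Proof.* **Space:** We have $\ln h=O(\lambda)$ and $\ln u_j=O(\lambda+k^{-1}\ln u_{j-1})$. Hence $\ln u_j=O(\lambda+k^{-j}\ln n)$. By (1), a small enough $c$ gives $u_jh\le\sqrt n$ for $1\le j<r$. Thus the candidate lists are nonempty and Lemma 2.1 applies.

For $j<r$ we have $\ln(1+(F_j-1)^2)\ge\ln F_j\ge k^{-1}\ln(1/\delta_j)$. For $j=r$ we have $\ln(1+(F_r-1)^2)=\Omega(\kappa)$ and
$$\ln(1/\delta_r)=O(\lambda+K^{1-r}\ln n)=O(\lambda+K\kappa)=O(k\kappa).$$
So every coarse sketch has $O(k)$ counters. Each later pass adds $u_{j-1}(\ell_j+1)h\le2n$ counters.

**Correctness:** The fine sketch is accurate on all $n^2$ pairs except with probability $1/n$. The first coarse sketch is accurate on all pairs except with probability $n^2\delta_1$. In that case the first estimates have spread $F_1^2$.

Fix $j\ge2$ and a sampled point $a$, with nearest neighbor $b^*$. The sample is independent of the $j$-th coarse sketch. By Markov's inequality, except with probability $\delta_j+n\delta_j/\ell_j\le3u_{j-1}h\delta_j$, both of the following hold:

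- the coarse estimate for $b^*$ is at most $F_j\mathsf{opt}_a$;
- fewer than $\ell_j$ distances from $a$ to $B$ are underestimated by a factor larger than $F_j$.

Then either $b^*$ is a candidate, or every candidate has estimate at most $F_j\mathsf{opt}_a$. In both cases, some candidate lies within $F_j^2\mathsf{opt}_a$ of $a$. By a union bound over the sample, the new estimates have spread $(1+\epsilon)^2F_j^2$ except with probability $1/(100r)$.

Each resampling preserves the value up to $1\pm\epsilon$, except with probability $1/(100r)$. So with probability $0.9$, the final sum is $\mathrm{CH}_p(A,B)$ times a number in a known interval whose endpoints have ratio
$$(1+\varepsilon)^{1/2}(1+\epsilon)^2\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{r-1}\le1+\varepsilon.\qquad∎$$

## 4 The Lower Bound

### 4.1 From Bits to Measurements

**Lemma 4.1.** *Let $N$ be large and $1\le S\le N^2$. Every $r$-pass, $S$-bit turnstile algorithm $\mathcal A$ on $\mathbb Z^N$ with a one-bit output yields an $(r,\,6r^3S/\log_2N)$-query algorithm with the following property. On any $X\in\mathbb R^N$ with $\|X\|_2\le N$, its output is within total variation distance $o(1)$ of the output of $\mathcal A$ on a random stream such that:*

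1. *the stream is independent of the coins of $\mathcal A$, and its length and updates are at most $N^{82}$;*
2. *with probability $1-o(1)$, its final vector $y$ satisfies $\|N^{-29}y-X\|_\infty\le N^{-8}$.*

The proof is in Appendix A.

### 4.2 The Hard Instance

Assume $K\kappa\ge\lambda$. For a large constant $C$ and a small constant $c_1$, set
$$\gamma=\frac{\varepsilon}{10(1+\varepsilon)},\quad d=\lceil C\gamma^{-2}\ln n\rceil,\quad\nu=\Big\lfloor\frac n{2r}\Big\rfloor,\quad\eta=\frac{2^{-r}}{40},\quad k=c_1K.$$
Each level $t\in[r]$ has a correlation $\rho_t$ and a noise level $\sigma_t$, both positive, with $\rho_t^2+\sigma_t^2=1$. Start with $\rho_r=1-(1+\varepsilon)^{-4}$ and $s_r=0$. For $t=r,\dots,1$, define
$$H_t=\Big(\frac{e^{2\rho_t^2}}{\sigma_t}\Big)^k,\qquad s_{t-1}=s_t+\Big\lceil\Big(\frac{C_1dH_t^2}{\eta^2}\Big)^2\Big\rceil,\qquad\sigma_{t-1}=\frac{\gamma}{r\,s_{t-1}(1+\varepsilon)^2}.$$
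The values with index $0$ serve only for bookkeeping.

**Lemma 4.2.** *For small enough $c_1$, and then small enough $c$, we have $k\ge1$ and $s_0\le n^{1/4}$.*

*Proof.* The first claim follows from (1). Since $\rho_r\le\min(1,4\varepsilon)$ and $\sigma_r\ge(1+\varepsilon)^{-2}$, we have $\ln H_r=O(k\kappa)$. Also $\ln d=O(\lambda)$. Therefore $\ln s_{r-1}=O(k\kappa+\lambda)$, and $\ln s_{t-1}=O(k(\ln s_t+\lambda+\kappa))$ for $t<r$. This gives
$$\ln s_0=O(k^r\kappa+k^{r-1}\lambda),$$
with a constant independent of $c_1$ and $c$. The first term is $c_1^r\ln n$. The second is at most $2c\ln n$ if $r=1$. If $r\ge2$, it is at most $c_1^{r-1}\ln n$, because $\lambda\le K\kappa$. ∎

A *level-$t$ copy* of a point $a$ is $\rho_ta+\sigma_tg$, for a fresh standard Gaussian $g$.

- **The set $A$.** Draw independent standard Gaussian points in $\mathbb R^d$: a group $G_t$ of $s_t$ points for each $t\in[r]$, and one extra point $z$. List them all in lexicographic order.
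- **The set $B$.** There are $r$ blocks, and block $t$ has $\nu+s_t$ positions. Put a level-$t$ copy of each point of $G_t$ in block $t$, at distinct uniformly random positions. Call the other $\nu$ positions *free*, and fill them with independent standard Gaussian points.

Call this distribution $Q$. The distribution $P_t$ is the same, except that one uniformly random free position of block $t$ holds a level-$t$ copy of $z$. Both sets have at most $n$ points.

**Lemma 4.3.** *Let $U=(1-\gamma)\sqrt2\,\mathbb E\|g\|_p$. With probability $1-o(1)$,*
$$\mathrm{CH}_p\ge U\ \text{ under }Q,\qquad\mathrm{CH}_p\le\frac U{(1+\varepsilon)(1+0.7\varepsilon)}\ \text{ under }P_r.$$

*Proof.* We use concentration and a union bound. Under $Q$, we have $z-b\sim N(0,2I)$ for every $b\in B$, which gives the first claim.

A point differs from its level-$t$ copy by $N(0,2(1-\rho_t)I)$, and $1-\rho_t\le\sigma_t^2$. So under $P_r$,
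$$\mathrm{CH}_p\le\frac{1+\gamma}{1-\gamma}\,U\Big(\sqrt{1-\rho_r}+\sum_{t=1}^{r-1}s_t\sigma_t\Big)\le\frac{(1+\gamma)^2\,U}{(1-\gamma)(1+\varepsilon)^2}\le\frac U{(1-3\gamma)(1+\varepsilon)^2}.$$
Finally, $1-3\gamma=(1+0.7\varepsilon)/(1+\varepsilon)$. ∎

### 4.3 One Level per Round

**Lemma 4.4.** *If $m\le\eta\nu k/3$, then the outputs of any $(r,m)$-query algorithm under $Q$ and $P_r$ are within total variation distance $0.1$.*

*Proof.* Fix the coins of the algorithm, and let $Y_j$ denote the answers of its first $j$ rounds. Let $\Omega_t$ consist of $z$, the groups, the set of free positions of every block, and all points of $B$ other than the free points of block $t$. Define
$$\Delta_t=\text{the total variation distance between the laws of }(\Omega_t,Y_t)\text{ under }Q\text{ and }P_t,$$
and $\Delta_0=0$. We will show that for $1\le t\le r$,
$$\Delta_t\le\sum_{j=0}^{t-1}(\Delta_j+4\eta).\tag{2}$$
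By induction $\Delta_t+4\eta\le2^{t+2}\eta$, and so $\Delta_r\le0.1$.

Fix $t$, and write $\rho,\sigma,H$ for $\rho_t,\sigma_t,H_t$. Expectations are under $Q$ unless marked otherwise.

**Step 1. The likelihood ratio.** Let $b=(b_1,\dots,b_\nu)$ be the free points of block $t$. Given $\Omega_t$, each query is a linear measurement of $b$ plus a known number. Define $\Pi^j$ and $\mu^j$ as in Fact 2.3, using the queries restricted to the coordinates of $b$. Let $\Pi^j_{ii}\in\mathbb R^{d\times d}$ and $\mu^j_i\in\mathbb R^d$ be the blocks belonging to $b_i$.

Write $\varphi(\cdot\,;\mu,\Sigma)$ for a Gaussian density and $\varphi(\cdot)$ for the standard one. The joint law of a standard Gaussian point and its copy is symmetric. Hence the likelihood ratio of $P_t$ to $Q$ on $(\Omega_t,b)$ is $\frac1\nu\sum_i\varphi(z;\rho b_i,\sigma^2I)/\varphi(z)$. By Fact 2.3, the likelihood ratio on $(\Omega_t,Y_j)$ is $\frac1\nu\sum_iL_i^j(z)$, where
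$$L_i^j(a)=\frac{\varphi(a;\,\rho\mu_i^j,\,I-\rho^2\Pi^j_{ii})}{\varphi(a)}.\tag{3}$$
Each $L_i^j(z)$ is a martingale in $j$.

We discard positions that have been measured too much. Define the *load*
$$\ell_i^j(a)=\operatorname{tr}\Pi^j_{ii}+a^\top\Pi^j_{ii}a,$$
which is nondecreasing in $j$, and put
$$M_j=\frac1\nu\sum_iL_i^j(z)\,\mathbf 1[\ell_i^j(z)\le k],\qquad R_j=\frac1\nu\sum_iL_i^j(z)\,\mathbf 1[\ell_i^j(z)\le k<\ell_i^{j+1}(z)].$$
The loads $\ell_i^{j+1}(z)$ are determined by $(\Omega_t,Y_j)$. Therefore $M_{j+1}=M_j-R_j+E_j$, where $\mathbb E[E_j\mid\Omega_t,Y_j]=0$. Since $M_0=1$, and $M_t$ lies between $0$ and the likelihood ratio,
$$\Delta_t\le\mathbb E(1-M_t)_+\le\sum_{j=0}^{t-1}\Big(\mathbb E|E_j|+\mathbb E\min(1,R_j)\Big).\tag{4}$$

**Step 2. A moment bound.** The eigenvalues of $\Pi^j_{ii}$ lie in $[0,1]$, and $\sigma^{2x}\le1-\rho^2x\le1$ on this interval. So (3) gives
$$L_i^j(z)\le\sigma^{-\operatorname{tr}\Pi^j_{ii}}\exp\big(\rho\langle z,\mu_i^j\rangle\big).$$
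By Fact 2.3, $\exp(4\rho\langle z,\mu_i^j\rangle-8\rho^2z^\top\Pi^j_{ii}z)$ is a martingale of mean one. Thus
$$\mathbb E\Big[L_i^j(z)^4\,\mathbf 1[\ell_i^j(z)\le k]\Big]\le\sigma^{-4k}e^{8\rho^2k}=H^4.\tag{5}$$

**Step 3. The fluctuations $E_j$.** Given $(\Omega_t,Y_j)$, the variable $M_{j+1}$ is a smooth function of $\mu^{j+1}$, which is distributed as $\mu^j+(\Pi^{j+1}-\Pi^j)g$. Its $i$-th term depends only on $\mu_i^{j+1}$, so the gradients of different terms with respect to $\mu^{j+1}$ are orthogonal. By (3), the gradient of $L_i^{j+1}(z)$ has norm at most $\sigma^{-2}L_i^{j+1}(z)\|z-\rho\mu_i^{j+1}\|_2$. Projection does not increase norms, so the Poincaré inequality yields
$$\mathbb EE_j^2\le\frac1{\nu^2\sigma^4}\sum_i\mathbb E\Big[L_i^{j+1}(z)^2\,\mathbf 1[\ell_i^{j+1}(z)\le k]\,\|z-\rho\mu_i^{j+1}\|_2^2\Big].$$
By Jensen's inequality, $\mathbb E\|z-\rho\mu_i^{j+1}\|_2^4\le\mathbb E\|z-\rho b_i\|_2^4\le12d^2$. Cauchy–Schwarz and (5) then give $\mathbb EE_j^2\le4dH^2/(\nu\sigma^4)$. Since $1/\sigma\le H$, Lemma 4.2 implies
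$$\mathbb E|E_j|\le\frac{2\sqrt d\,H^3}{\sqrt\nu}\le\frac{2s_0}{\sqrt\nu}\le\eta.\tag{6}$$

**Step 4. The discarded mass $R_j$.** Let $\Lambda=H^2/\eta$, and define
$$f_i(a)=\min(L_i^j(a),\Lambda)\,\mathbf 1[\ell_i^{j+1}(a)>k],\qquad f=\frac1\nu\sum_if_i.$$
By (5), truncating at $\Lambda$ costs at most $H^4/\Lambda^3\le\eta$. That is,
$$\mathbb E\min(1,R_j)\le\mathbb E\min(1,f(z))+\eta.\tag{7}$$

We first evaluate $f$ at a fresh Gaussian point. The function $L_i^j\varphi$ is the density of a Gaussian with mean $\rho\mu_i^j$ and covariance at most $I$. Markov's inequality under this density gives
$$\int f_i\varphi\le\frac{2\operatorname{tr}\Pi^{j+1}_{ii}+\|\mu_i^j\|_2^2}{k}.$$
Summing over $i$ and using Fact 2.3,
$$\mathbb E\int f\varphi\le\frac{3m}{\nu k}\le\eta.\tag{8}$$
Inequality (8) also holds under $P_j$ for $1\le j<t$, because $b$ is still a standard Gaussian independent of $\Omega_t$.

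If $j=0$, then $f$ is independent of $z$, so $\mathbb Ef(z)\le\eta$.

Now let $j\ge1$. The function $f$ is determined by block $t$, its free positions, and the queries of rounds $1,\dots,j+1$. Since $t\ne j$, it follows that $f(z)$ is a function of $(\Omega_j,Y_j)$. Hence
$$\mathbb E_Q\min(1,f(z))\le\Delta_j+\mathbb E_{P_j}f(z).\tag{9}$$

Under $P_j$, the point $z$ is treated exactly like a member of $G_j$. Condition on the unordered set $G_j\cup\{z\}$, the other groups, the list $B$, and the free positions of the blocks other than $j$. This fixes the input of the algorithm and the function $f$, while $z$ remains uniform in $G_j\cup\{z\}$. So $\mathbb E_{P_j}f(z)$ is the expected average of $f$ over these $s_j+1$ independent Gaussian points.

Although $f$ depends on these points, uniform convergence applies. Indeed,
$$f_i=\int_0^\Lambda\mathbf 1\big[\ln L_i^j>\ln u,\ \ell_i^{j+1}>k\big]\,du,$$
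and both $\ln L_i^j$ and $\ell_i^{j+1}$ are polynomials of degree at most two. Using (8) and $s_j\ge s_{t-1}$,
$$\mathbb E_{P_j}f(z)\le\eta+\Lambda C_1d/\sqrt{s_j}\le2\eta.$$
With (7) and (9), we obtain $\mathbb E\min(1,R_j)\le\Delta_j+3\eta$ for every $j<t$. Substituting this and (6) into (4) proves (2). ∎

### 4.4 The Space Lower Bound

**Theorem 4.5.** *If $n^{-c}\le\varepsilon\le n^c$ and $K\kappa\ge\lambda$, then $\mathsf S_r(n,\varepsilon)=\Omega(Kn\log n)$.*

*Proof.* Let $X\in\mathbb R^N$ list all coordinates of the instance. Then $n\le N\le n^2$, and $\|X\|_2\le N$ with probability $1-o(1)$. Consider an algorithm with $S$ bits. We may assume $S\le N^2$, since otherwise the claim holds.

Changing each coordinate by at most $N^{-8}$ changes $\mathrm{CH}_p$ by at most $2ndN^{-8}\le n^{-6}$. Moreover,
$$\frac U{1+0.7\varepsilon}+(1+\varepsilon)n^{-6}<U-n^{-6}.$$
Compare the output of the algorithm with $N^{29}$ times a threshold between these two numbers, and apply Lemma 4.1. By Lemma 4.3, the resulting query algorithm identifies each of $Q$ and $P_r$ with probability $0.9-o(1)$. Lemma 4.4 then forces $6r^3S/\log_2N>\eta\nu k/3=\Omega(nK)$. ∎

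Theorems 3.1 and 4.5 give the first two parts of Theorem 1.1.

## 5 Extensions and Theoretical Limits

### 5.1 High Accuracy

The next theorem is the third part of Theorem 1.1. When $K\kappa<\lambda$, it is within a factor $O(\lambda)$ of Theorem 3.1.

**Theorem 5.1.** *For $n^{-c}\le\varepsilon\le1$, we have $\mathsf S_r(n,\varepsilon)=\Omega(\varepsilon^{-2}n\log n)$.*

### 5.2 Large Approximation Factors

The trade-off levels off at $n\log n$. Thus the $\Omega(n)$ bound of [FW26] is not attained for any approximation factor in a constant number of passes.

**Theorem 5.2.** *Deciding whether $\mathrm{CH}_p(A,B)=0$ in $r$ passes requires $\Omega(n\log n/r)$ bits. Consequently, $\mathsf S_r(n,\varepsilon)=\Theta(n\log n)$ for constant $r$ and all $\varepsilon\ge n^c$.*

Both proofs appear in Appendix B.

## 6 Conclusion

For $1\le p\le2$, a constant-factor approximation to the Chamfer distance in $r=O(1)$ passes over a polynomially bounded turnstile stream takes $\Theta(n\log^{1+1/r}n)$ bits. In one pass, it is asymptotically optimal to sketch all pairwise distances. Each further pass lowers the space by an unbounded factor.

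The results have three limitations. For $r\ge2$ and $K\kappa<\lambda$, a factor $O(\log(\varepsilon^{-1}\log n))$ remains open. Our constants depend on $r$, so Theorem 1.1 does not cover a growing number of passes. Finally, the lower bounds in Theorem 1.1 use streams of large polynomial length, and we have not determined the complexity for short streams.

## References

- [AHLW16] Y. Ai, W. Hu, Y. Li, D. P. Woodruff. New characterizations in turnstile streams with applications. CCC 2016.
- [BIJ+23] A. Bakshi, P. Indyk, R. Jayaram, S. Silwal, E. Waingarten. A near-linear time algorithm for the Chamfer distance. NeurIPS 2023.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [FI25] Y. Feng, P. Indyk. Even faster algorithm for the Chamfer distance. ICALP 2025.
- [FW26] Y. Feng, D. P. Woodruff. Fast approximate $\ell_p$ Chamfer distance via lopsided embeddings and structured JL. arXiv:2611.11151, 2026.
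- [HLY19] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
- [IPW11] P. Indyk, E. Price, D. P. Woodruff. On the power of adaptivity in sparse recovery. FOCS 2011.
- [JLY26] Jiang, Liu, Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. 2026.
- [KP19] A. Kamath, E. Price. Adaptive sparse recovery with limited adaptivity. SODA 2019.
- [KS92] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
- [LNW14] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
- [MWY13] M. Molinaro, D. P. Woodruff, G. Yaroslavtsev. Beating the direct sum theorem in communication complexity with implications for sketching. SODA 2013.
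- [PW13] E. Price, D. P. Woodruff. Lower bounds for adaptive sparse recovery. SODA 2013.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Proof of Lemma 4.1

In this appendix, $\log$ has base two, and
$$q=20N,\qquad\tau=N^{20},\qquad R=N^{30},\qquad T=N^{80},\qquad\beta=2^{-N^3}.$$
Let $\xi\in\mathbb R^N$ have independent coordinates, where $\xi_i/\tau$ has the logistic density $e^{-x}/(1+e^{-x})^2$. We first show that a long sum of high-entropy vectors, smoothed by $\xi$, hides shifts in all but a few directions.

**Lemma A.1.** *Let $Z_1,\dots,Z_T$ be independent, with $Z_t$ uniform on $\mathcal Z_t\subseteq[q]^N$ and $\prod_t(|\mathcal Z_t|/q^N)\ge2^{-Th}$. There is a subspace $V$ of dimension at most $2h/\log q$ with the following property. For every measurable $f:\mathbb R^N\to[0,1]$, the function $F(x)=\mathbb Ef(x+\xi-\sum_tZ_t)$ satisfies*
$$|F(x+u)-F(x)|\le\tfrac2N\,(F(x)+\beta)$$
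*for all $x$ and all $u\perp V$ with $\|u\|_2\le R$.*

*Proof.* Let $\Sigma_t=\operatorname{Cov}(Z_t)$ and $\Sigma=\frac1T\sum_t\Sigma_t$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue less than $1$.

**Step 1. The dimension.** In a basis matrix for $V$, choose a square submatrix of largest absolute determinant, with a row set $I$ of size $\dim V$. By Cramer's rule, $V$ has a basis $(v_i)_{i\in I}$ with $v_i|_I=e_i$ and $\|v_i\|_\infty\le1$.

The variance of $\langle v_i,Z_t\rangle$, averaged over $t$, is at most $\|v_i\|_2^2\le N$. This inner product is $Z_{t,i}$ plus a function of the coordinates outside $I$. So the conditional variance of $Z_{t,i}$ given those coordinates is also at most $N$ on average.

An integer random variable of variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. By concavity, the average conditional entropy of $Z_{t,i}$ is at most $\frac12\log q$. The average entropy of $Z_t$ is therefore at most $(N-|I|/2)\log q$. By assumption it is at least $N\log q-h$, so $|I|\le2h/\log q$.

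**Step 2. Shift invariance.** We use the leave-one-out expansion of Stein's method. Put $\psi(y)=\mathbb Ef(y+\xi)$. The log-density of $\xi$ has partial derivatives bounded by $1/\tau$, and a diagonal Hessian with entries bounded by $1/\tau^2$. Hence, for all vectors $w,w'$,
$$\psi(y+w)\le e^{\|w\|_1/\tau}\psi(y),\qquad|\partial_w\partial_{w'}\psi(y)|\le2\tau^{-2}\|w\|_1\|w'\|_1\,\psi(y).\tag{10}$$

Since $u\perp V$, we can write $u=\Sigma v$ with $\|v\|_2\le R$. Let $\bar Z_t=Z_t-\mathbb EZ_t$, so that $\|\bar Z_t\|_1\le Nq$. Let $y=x-\sum_tZ_t$, and note that $y+\bar Z_t$ is independent of $\bar Z_t$. Expand $\psi(y)$ to first order around $y+\bar Z_t$. By (10),
$$\mathbb E[\langle v,\bar Z_t\rangle\psi(y)]=-\big\langle\Sigma_tv,\ \mathbb E\nabla\psi(y+\bar Z_t)\big\rangle+O\big(R(Nq)^3\tau^{-2}\big)F(x).$$
Since $\|\Sigma_tv\|_1\le R(Nq)^2$, replacing $\nabla\psi(y+\bar Z_t)$ by $\nabla\psi(y)$ adds an error of the same order. Averaging over $t$, with $J=\frac1T\sum_t\langle v,\bar Z_t\rangle$, we get
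$$|\partial_uF(x)|\le\mathbb E\big[|J|\,\psi(y)\big]+O(N^{-4})F(x).$$
Each summand $\langle v,\bar Z_t\rangle$ is at most $RNq$ in absolute value. Hoeffding's inequality gives $\Pr[|J|>1/(2N)]\le2e^{-N^{14}/3200}$. Thus $|\partial_uF|\le(F+\beta)/N$ everywhere. Integrating the derivative of $\ln(F+\beta)$ from $x$ to $x+u$ proves the lemma. ∎

*Proof of Lemma 4.1.* The query algorithm samples the coins of $\mathcal A$, which we now fix. Put $x=N^{29}X$, so that $\|x\|_2\le R$.

**Step 1. The stream.** There are $r$ consecutive groups of $T$ players, followed by a last player. Player $t\le rT$ adds an independent uniform vector $Z_t\in[q]^N$. The last player holds $x+\xi-\sum_tZ_t$, and adds this vector after rounding it and clipping its entries to $[-N^{82},N^{82}]$. With probability $1-o(1)$ we have $\|\xi\|_\infty\le N^{21}/2$. Then nothing is clipped, and the final vector is the rounding of $x+\xi$. This gives both properties of the stream.

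**Step 2. Transcripts.** The players run $\mathcal A$ by passing its state along, $r$ times over. The inputs consistent with a partial transcript $\pi$ form a product set $\prod_t\mathcal Z_t\times\mathcal E$. So $\pi$ has probability
$$p_\pi(x)=w_\pi\Pr\Big[x+\xi-\sum_tZ_t\in\mathcal E\Big],\qquad w_\pi=\prod_t\frac{|\mathcal Z_t|}{q^N},\tag{11}$$
where the $Z_t$ are now independent and uniform on the sets $\mathcal Z_t$. The vectors $Z_t$ and the last player's messages determine the transcript. Therefore $\sum_\pi w_\pi\le2^{rS}$, where the sum is over transcripts of any fixed length.

**Step 3. Checkpoints.** For $j\le r$, let $\pi_j$ be the transcript at the moment when group $r+1-j$ finishes in pass $j$. Let $\pi_{r+1}$ be the full transcript. The law of $\pi_1$ does not depend on $x$. Also, group $r+1-j$ is silent between $\pi_j$ and $\pi_{j+1}$.

There are at most $2^{2r^2TS}$ transcripts at each checkpoint, and $p_\pi\le w_\pi$. So with probability $1-o(1)$, every $\pi_j$ has $w_{\pi_j}\ge2^{-3r^2TS}$. Call such a transcript *good*. For a good $\pi_j$, Lemma A.1 applied to group $r+1-j$ gives a subspace $V_j$ of dimension at most $6r^2S/\log q$.

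**Step 4. The simulation.** First sample $\pi_1$. In round $j$, stop if $\pi_j$ is not good. Otherwise, query the projection $x_j$ of $x$ onto $V_j$, and sample $\pi_{j+1}$ from its conditional law given $\pi_j$ on input $x_j$. Stop if this law is undefined. At the end, read the output from $\pi_{r+1}$. This uses at most $6r^3S/\log N$ measurements.

Let $\pi'$ extend a good $\pi_j$ to the next checkpoint. The silent group has the same sets $\mathcal Z_t$ in both transcripts. In (11), absorb all other players into the function $f$ of Lemma A.1. Since $x_j-x\perp V_j$ and $\|x_j-x\|_2\le R$,
$$|p_{\pi'}(x_j)-p_{\pi'}(x)|\le\tfrac2N\big(p_{\pi'}(x)+\beta w_{\pi'}\big).$$
The true and simulated conditional laws of $\pi_{j+1}$ are within total variation distance $\sum_{\pi'}|p_{\pi'}(x_j)-p_{\pi'}(x)|/p_{\pi_j}(x)$. Averaged over good $\pi_j$ under the true law, this is at most $\frac2N(1+\beta2^{rS})\le4/N$. Coupling the $r$ steps in order bounds the total error by $4r/N+o(1)$. ∎

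## B Delayed Proofs from Section 5

*Proof of Theorem 5.1.* Let $\rho=1-(1+\varepsilon)^{-4}$, and take $d$ as in Section 4.2. Let $A=\{0\}$. Under $Q$, the set $B$ consists of $n$ independent standard Gaussian points. Under $P$, one random point of $B$ is multiplied by $\sqrt{1-\rho}$. The gap of Lemma 4.3 holds, with $U/\sqrt2$ in place of $U$.

Consider an $(r,m)$-query algorithm with fixed coins, and let $\Pi$ and $\mu$ be as in Fact 2.3 after its last round. Formula (3), with $z=0$ and correlation $\sqrt\rho$, shows that the likelihood ratio of the answers is $\frac1n\sum_iL_i$, where
$$-\ln L_i=\tfrac12\ln\det(I-\rho\Pi_{ii})+\tfrac\rho2\,\mu_i^\top(I-\rho\Pi_{ii})^{-1}\mu_i\le-\frac\rho2\operatorname{tr}\Pi_{ii}+\frac{\rho\|\mu_i\|_2^2}{2(1-\rho)}.$$
By convexity of $-\ln$ and Fact 2.3, the Kullback–Leibler divergence between the laws of the answers is
$$\mathbb E_Q\Big[-\ln\frac1n\sum_iL_i\Big]\le\frac{\rho^2\,\mathbb E_Q\operatorname{tr}\Pi}{2(1-\rho)n}\le\frac{128\,\varepsilon^2m}n.$$
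By Pinsker's inequality, distinguishing $P$ from $Q$ with constant advantage requires $m=\Omega(n/\varepsilon^2)$. Lemma 4.1 converts this to $\Omega(\varepsilon^{-2}n\log n)$ bits, as in the proof of Theorem 4.5. ∎

*Proof of Theorem 5.2.* We adapt the reduction of [FW26] so that each point encodes $d=\lfloor\log_2n\rfloor$ bits per player. Let $B=\{0,1\}^d$. Alice and Bob hold $x,y\in\{0,1\}^{n\times d}$, and each adds the $i$-th row of their matrix to the point $a_i$. Then $\mathrm{CH}_p(A,B)=0$ exactly when no entry of $x+y$ equals $2$.

This is set disjointness on $nd$ bits, which requires $\Omega(nd)$ communication [KS92]. An $r$-pass algorithm with $S$ bits gives a protocol with at most $2rS$ bits, which proves the lower bound. The upper bound is Theorem 3.1 at $\varepsilon=n^c$, where $K+\lambda/\kappa=O(1)$. ∎
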